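# A SHORT PROOF OF SEMI-DIFFERENTIABILITY OF THE MARGINAL MAPPING AT UNIFORMLY EFFICIENT POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Luc, Soleimani-damaneh, and Zamani on the marginal mapping of a parametric multiobjective problem in finite dimensions. At a uniformly efficient point, suppose that the feasible value mapping is semi-differentiable and closed, has the domination property, and has no nonzero nonpositive horizon direction. Then the marginal mapping is semi-differentiable, and its semi-derivative is the efficient set of the semi-derivative of the feasible value mapping. The proof consists of one passage to the limit in an inequality and one compactness argument. It also shows that a further hypothesis of the original theorem is redundant. By truncation we deduce the same authors' theorem in terms of the objective function and the feasible set, keeping its other hypotheses but dropping pseudo-Lipschitz continuity.

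**Key words.** marginal mapping, semi-derivative, uniform efficiency, parametric multiobjective optimization

**AMS subject classifications.** 90C29, 90C31, 49J53

## 1. Introduction

A basic question of sensitivity analysis in vector optimization is whether differentiation commutes with taking efficient points. If $Y(u)$ is the set of feasible values at a parameter $u$ and $V(u)$ is its efficient set, one would like the derivative of $V$ to be the efficient set of the derivative of $Y$. Estimates of this kind for contingent derivatives are due to Tanino [7, 8], Shi [6], and Kuk, Tanino, and Tanaka [3]. For the semi-derivative of Penot [5], Luc, Soleimani-damaneh, and Zamani [4] obtained an exact formula at uniformly efficient points, together with semi-differentiability of $V$, without convexity. Their main result [4, Theorem 10] places its hypotheses on $Y$, and its companion [4, Theorem 18] places them on the data of the problem. Formulas along fixed rays, including second-order ones, were later given by Bao, Khanh, and Tung [2] (for which we rely on the account in [1]) and by Bao and Cao [1].

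The closest earlier proof, and the simplest known to us, is the original one. It characterizes uniform efficiency by an outer limit of cones and proves an outer estimate for the lower Dini derivative of $V$. An inner estimate follows from three successive claims about a domination residual $r_k$ at step size $t_k$: that $r_k\to0$, that $r_k/t_k$ is bounded, and that $r_k/t_k\to0$. Semi-differentiability requires a second pass through these claims, with a new proof of the third.

Our purpose is to shorten this argument. We begin with the outer estimate for the *contingent* derivative of $V$, which makes the second pass unnecessary. In the direction zero, the same estimate shows that an efficient first-order variation remains efficient when it is multiplied by any $\lambda\geqq0$, including $\lambda=0$. It therefore does not matter whether $r_k/t_k$ is bounded, and one compactness argument replaces the three claims. Hypothesis (ii) of [4, Theorem 10] becomes a consequence of the others. Beyond the definitions, we use only the compactness of closed bounded sets.

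Section 2 fixes the notation, and section 3 contains the outer estimate. Both theorems of [4] are proved in section 4. Section 5, which is not needed for these proofs, examines the hypotheses that remain.

## 2. Preliminaries

For $y,y'\in\mathbb R^p$ we write $y\leqq y'$ if $y'-y\in\mathbb R^p_+$, and $e$ stands for the vector of ones. The efficient set of $A\subseteq\mathbb R^p$ is
$$\operatorname{Min}A:=\{a\in A: A\cap(a-\mathbb R^p_+)=\{a\}\}.$$
The notation $t_k\downarrow0$ means that $t_k>0$ and $t_k\to0$.

Let $F:\mathbb R^q\rightrightarrows\mathbb R^p$ and $(\bar u,\bar y)\in\operatorname{gph}F$. The mapping $F$ is *closed at* $\bar u$ if $u_k\to\bar u$, $y_k\in F(u_k)$, and $y_k\to y$ imply $y\in F(\bar u)$. It is *closed around* $\bar u$ if the same holds at all points near $\bar u$. The *outer horizon limit* $F^\infty(\bar u)$ is the set of limits of sequences $s_ky_k$ with $s_k\downarrow0$, $y_k\in F(u_k)$, and $u_k\to\bar u$.

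Given $w\in\mathbb R^p$ and sequences $t_k\downarrow0$, $d_k\to d$, consider the property
$$\text{there are } w_k\to w \text{ such that } \bar y+t_kw_k\in F(\bar u+t_kd_k)\text{ for all large }k. \tag{1}$$

- The *contingent derivative* $DF(\bar u,\bar y)(d)$ consists of those $w$ for which (1) holds for some such sequences.
- The *lower Dini derivative* $D_{low}F(\bar u,\bar y)(d)$ consists of those $w$ for which (1) holds for all such sequences.

The mapping $F$ is *semi-differentiable* at $(\bar u,\bar y)$ if these two sets agree for every $d$. When the base point is $(\bar u,\bar y)$ we write simply $DF(d)$ and $D_{low}F(d)$. Two facts are immediate from (1).

(R1) $D_{low}F(d)\subseteq DF(d)$, $\ 0\in DF(0)$, and $DF(\lambda d)=\lambda DF(d)$ for $\lambda>0$.

(R2) Both derivatives depend only on the part of $\operatorname{gph}F$ near $(\bar u,\bar y)$.

A function $f$ is *Hadamard directionally differentiable* at $a$ if the limit
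$$f'(a;h):=\lim_{t\downarrow0,\ h'\to h}\frac{f(a+th')-f(a)}{t}$$
exists for every $h$. This limit is positively homogeneous in $h$. A locally Lipschitz function that is regular at $a$, as assumed in [4], has this property: its ordinary directional derivatives exist, and replacing $h$ by $h'$ changes the quotient by $O(\|h'-h\|)$.

## 3. Uniformly efficient points

Let $f:\mathbb R^q\times\mathbb R^n\to\mathbb R^p$ be continuous and let $X:\mathbb R^q\rightrightarrows\mathbb R^n$. To the problem
$$\min\ f(u,x)\quad\text{s.t. } x\in X(u)$$
we attach the *feasible value mapping* and the *marginal mapping*
$$Y(u):=\{f(u,x):x\in X(u)\},\qquad V(u):=\operatorname{Min}Y(u).$$
Every mapping $Y$ arises in this way, with $X=Y$ and $f(u,x)=x$. The *domination property around* $(\bar u,\bar y)$ means that $y\in V(u)+\mathbb R^p_+$ for all $(u,y)\in\operatorname{gph}Y$ near $(\bar u,\bar y)$.

For $\epsilon>0$ and $v=(v^1,\dots,v^p)$, put
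$$\varphi_\epsilon(v):=\min_i v^i+\epsilon\sum_j v^j,\qquad K_\epsilon^+:=\{v:\varphi_\epsilon(v)\geqq0\}.$$
This is the cone $K_\epsilon^+$ of [4]. The function $\varphi_\epsilon$ is continuous, positively homogeneous, and strictly positive on $\mathbb R^p_+\setminus\{0\}$.

**DEFINITION 1** (see [4, Definition 1]). *A point $\bar y\in V(\bar u)$ is uniformly efficient if, for some $\epsilon>0$, one has $Y(u)\cap(z-K_\epsilon^+)=\{z\}$ for all $(u,z)\in\operatorname{gph}V$ near $(\bar u,\bar y)$.*

In particular, at such a point,
$$\varphi_\epsilon(z-y)\leqq0\quad\text{for all }(u,z)\in\operatorname{gph}V\text{ near }(\bar u,\bar y)\text{ and all }y\in Y(u). \tag{2}$$

**LEMMA 2.** *Suppose that $\bar y\in V(\bar u)$ is uniformly efficient and that $Y$ is semi-differentiable at $(\bar u,\bar y)$. Then, for every $d\in\mathbb R^q$,*

(i) $DV(d)\subseteq\operatorname{Min}DY(d)$;

(ii) *if $w\in\operatorname{Min}DY(d)$ and $\lambda\geqq0$, then $\lambda w\in\operatorname{Min}DY(\lambda d)$.*

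*Proof.* Let $w\in DV(d)$, so that $\bar y+t_kw_k\in V(\bar u+t_kd_k)$ for some $t_k\downarrow0$, $d_k\to d$, and $w_k\to w$. Clearly $w\in DY(d)$. Take any $w'\in DY(d)=D_{low}Y(d)$. Along the same sequences there are $w'_k\to w'$ with $\bar y+t_kw'_k\in Y(\bar u+t_kd_k)$. By (2), $\varphi_\epsilon(w_k-w'_k)\leqq0$ for large $k$, and hence $\varphi_\epsilon(w-w')\leqq0$. Thus $w-w'\notin\mathbb R^p_+\setminus\{0\}$, which gives (i).

For $\lambda>0$, statement (ii) follows from the homogeneity in (R1). For $\lambda=0$ it follows from (i), because $0\in DV(0)$. ∎

## 4. Semi-differentiability of the marginal mapping

The next statement is [4, Theorem 10] with one hypothesis deleted, namely $DY(0)\cap-\mathbb R^p_+=\{0\}$. That condition is the case $\lambda=0$ of Lemma 2(ii).

**THEOREM 3.** *Suppose that $\bar y\in V(\bar u)$ is uniformly efficient and that*

(i) *$Y$ is semi-differentiable at $(\bar u,\bar y)$;*

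(ii) *$Y$ has the domination property around $(\bar u,\bar y)$;*

(iii) *$Y$ is closed at $\bar u$;*

(iv) $Y^\infty(\bar u)\cap-\mathbb R^p_+=\{0\}$.

*Then $V$ is semi-differentiable at $(\bar u,\bar y)$, and*
$$D_{low}V(\bar u,\bar y)(d)=\operatorname{Min}\,[D_{low}Y(\bar u,\bar y)(d)]\quad\text{for all }d\in\mathbb R^q. \tag{3}$$

*Proof.* Translate so that $(\bar u,\bar y)=(0,0)$. By (R1) and Lemma 2(i),
$$D_{low}V(d)\subseteq DV(d)\subseteq\operatorname{Min}DY(d).$$
Both conclusions will follow once we show that each $w\in\operatorname{Min}DY(d)$ lies in $D_{low}V(d)$.

Let $t_k\downarrow0$ and $d_k\to d$, and put $u_k:=t_kd_k$. By (i) there are $w_k\to w$ with $t_kw_k\in Y(u_k)$ for large $k$. By (ii) there are then $r_k\in\mathbb R^p_+$ such that, for large $k$,
$$z_k:=t_kw_k-r_k\in V(u_k).$$
It suffices to prove that $r_k/t_k\to0$, since this gives $z_k/t_k\to w$.

Suppose not, and put $\rho_k:=\|r_k\|$. Along a subsequence $\rho_k/t_k$ is bounded away from zero, and along a further one
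$$t_k/\rho_k\to\lambda\in[0,+\infty),\qquad r_k/\rho_k\to r\in\mathbb R^p_+\setminus\{0\},\qquad \rho_k\to\rho\in[0,+\infty].$$
Consequently,
$$(u_k,z_k)/\rho_k\to(\lambda d,\ \lambda w-r). \tag{4}$$

- If $\rho=0$, then (4) gives $\lambda w-r\in DY(\lambda d)$. This contradicts Lemma 2(ii).
- If $0<\rho<+\infty$, then $z_k\to-\rho r$, so that $-\rho r\in Y(0)$ by (iii). This contradicts $0\in V(0)$.
- If $\rho=+\infty$, then $\lambda=0$ and (4) gives $-r\in Y^\infty(0)$. This contradicts (iv). ∎

*Remark 1.* The individual devices above are not new. The comparison along a common sequence in Lemma 2(i) occurs in the proofs of Proposition 8(ii) and Theorem 10 of [4]. The corresponding inclusion into the weakly efficient set is recorded in [4, (10)], with a reference to [3, Theorem 3.3]. Normalizing the residual is a classical step in this subject (compare [6, 7]), and our two cases with $\rho>0$ are Claim 1 in the proof of [4, Proposition 8]. Our contribution is to put the contingent estimate first and to draw Lemma 2(ii) from it. The single line for $\rho=0$ then does the work of Claims 2 and 3 of that proposition, and no separate proof of semi-differentiability is needed.

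We turn to conditions on $f$ and $X$. Set
$$\hat X(\bar u,\bar y):=\{x\in X(\bar u):f(\bar u,x)=\bar y\}.$$
As in [4], $f$ has *locally bounded level sets* at $(\bar u,\bar y)$ if one bounded set contains $\{x\in X(u):f(u,x)\leqq y\}$ for all $(u,y)$ near $(\bar u,\bar y)$.

The next theorem contains [4, Theorem 18]. There $X$ is also required to be pseudo-Lipschitz, and $f$ to be locally Lipschitz and regular, at the points $(\bar u,\bar x)$ below.

**THEOREM 4.** *Suppose that $\bar y\in V(\bar u)$ is uniformly efficient, that $X$ is closed around $\bar u$, and that $f$ has locally bounded level sets at $(\bar u,\bar y)$. Suppose also that, for each $\bar x\in\hat X(\bar u,\bar y)$,*

(i) *$X$ is semi-differentiable and $f$ is Hadamard directionally differentiable at $(\bar u,\bar x)$;*

(ii) *the only $v\in DX(\bar u,\bar x)(0)$ with $f'((\bar u,\bar x);(0,v))=0$ is $v=0$.*

*Then $V$ is semi-differentiable at $(\bar u,\bar y)$, and $D_{low}V(\bar u,\bar y)(d)=\operatorname{Min}L(d)$ for all $d\in\mathbb R^q$, where*
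$$L(d):=\bigcup_{\bar x\in\hat X(\bar u,\bar y)}\{f'((\bar u,\bar x);(d,v)):v\in D_{low}X(\bar u,\bar x)(d)\}.$$

*Proof.* We apply Theorem 3 to a truncation of $Y$. For a small compact neighborhood $U$ of $\bar u$ and for $b:=\bar y+\delta e$ with $\delta>0$ small, the set
$$Z:=\{(u,x):u\in U,\ x\in X(u),\ f(u,x)\leqq b\}$$
is closed and bounded. Hence $Y_0(u):=\{f(u,x):(u,x)\in Z\}$ has a compact graph, and so satisfies (iii) and (iv) of Theorem 3. It also has the domination property, because for $y\in Y_0(u)$ a minimizer of the sum of the coordinates on the compact set $Y_0(u)\cap(y-\mathbb R^p_+)$ is efficient in $Y_0(u)$.

For $u\in U$ we have
$$Y_0(u)=Y(u)\cap(b-\mathbb R^p_+),\qquad \operatorname{Min}Y_0(u)=V(u)\cap(b-\mathbb R^p_+),$$
and $b-\mathbb R^p_+$ is a neighborhood of $\bar y$. Thus $\bar y$ is uniformly efficient for $Y_0$, and by (R2) the mappings $\operatorname{Min}Y_0$ and $V$ have the same derivatives at $(\bar u,\bar y)$. All that is left to check is
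$$L(d)\subseteq D_{low}Y_0(d)\quad\text{and}\quad DY_0(d)\subseteq L(d). \tag{5}$$

For the first inclusion, let $\bar x\in\hat X(\bar u,\bar y)$, $v\in D_{low}X(\bar u,\bar x)(d)$, $t_k\downarrow0$, and $d_k\to d$, and put $u_k:=\bar u+t_kd_k$. Choose $v_k\to v$ with $\bar x+t_kv_k\in X(u_k)$ for large $k$. Then $y_k:=f(u_k,\bar x+t_kv_k)$ tends to $\bar y$, so it eventually lies in $Y_0(u_k)$. Moreover, $(y_k-\bar y)/t_k\to f'((\bar u,\bar x);(d,v))$, as required.

For the second, let $w\in DY_0(d)$. There are $t_k\downarrow0$ and $(u_k,x_k)\in Z$ such that
$$(u_k-\bar u)/t_k\to d,\qquad (f(u_k,x_k)-\bar y)/t_k\to w.$$
As $Z$ is compact, we may assume that $x_k\to\bar x\in\hat X(\bar u,\bar y)$. Put $s_k:=t_k+\|x_k-\bar x\|$, so that $s_k\downarrow0$. Along a subsequence, $t_k/s_k\to\lambda$ and $(x_k-\bar x)/s_k\to v$, where $\lambda+\|v\|=1$. Taking difference quotients with step $s_k$ gives
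$$v\in DX(\bar u,\bar x)(\lambda d),\qquad f'((\bar u,\bar x);(\lambda d,v))=\lambda w.$$
Condition (ii) excludes $\lambda=0$. Dividing by $\lambda$ and using (i), we obtain $w\in L(d)$. ∎

*Remark 2.* The chain rule (5) corresponds to [4, Lemma 16]; see [1, Proposition 3.6] for a version along fixed rays. We have followed the argument of [4], except that the step $s_k$ treats bounded and unbounded quotients together. The truncation replaces Claims 2, 3, and 5 in the proof of [4, Theorem 18]. Claim 4 of that proof, the only one that uses pseudo-Lipschitz continuity, verifies the hypothesis that we have deleted.

*Remark 3.* In (1) we allow arbitrary sequences, as the proofs in [4] do. The general inner limit in [4, section 2] is written relative to the domain. One could accordingly admit only sequences with $\bar u+t_kd_k\in\operatorname{dom}F$, and set $D_{low}F(d)=\emptyset$ when there are none. Both theorems hold under this reading too. The proofs of Lemma 2 and Theorem 3 are unchanged, since $\operatorname{dom}V\subseteq\operatorname{dom}Y$. In Theorem 4 only the passage from $\operatorname{Min}Y_0$ to $V$ needs a comment. If $L(d)=\emptyset$, the derivatives of both are empty at $d$. Otherwise the proof of the first inclusion in (5) shows that every sequence admissible for $X$ eventually lies in $\operatorname{dom}Y_0=\operatorname{dom}(\operatorname{Min}Y_0)$, so both mappings are tested on the same sequences.

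## 5. Role of the hypotheses

We return to the definitions of section 2. Conditions (iii) and (iv) of Theorem 3 served only to exclude $\rho>0$, and they can be replaced by a condition that is also necessary. Below, $\operatorname{dist}(\bar y,\emptyset)=+\infty$.

**COROLLARY 5.** *Suppose that $\bar y\in V(\bar u)$ is uniformly efficient and that conditions* (i) *and* (ii) *of Theorem 3 hold. Then $V$ is semi-differentiable at $(\bar u,\bar y)$ if and only if*
$$\lim_{u\to\bar u}\operatorname{dist}(\bar y,V(u))=0, \tag{6}$$
*and in that case* (3) *holds.*

*Proof.* Take $(\bar u,\bar y)=(0,0)$. Assume (6), and suppose that $\rho\in(0,+\infty]$ in the proof of Theorem 3, so that $\lambda=0$. Choose $z'_k\in V(u_k)$ with $z'_k\to0$. By (4), $(z'_k-z_k)/\rho_k\to r$. Then (2) gives $\varphi_\epsilon(r)\leqq0$, which is impossible. The rest of that proof is unchanged.

Conversely, if $V$ is semi-differentiable, then $0\in DV(0)=D_{low}V(0)$. Given $u_k\to0$, apply (1) with $t_k:=\|u_k\|^{1/2}+1/k$ and $d_k:=u_k/t_k\to0$. This produces points of $V(u_k)$ that tend to $0$. ∎

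Finally, none of the five hypotheses of Theorem 3 can simply be omitted.

*Example 6.* Let $q=1$, $(\bar u,\bar y)=(0,0)$, and $Y(0)=\{0\}$. Each of the following mappings satisfies all the hypotheses except the one indicated.

| $p$ | $Y(u)$ for $u\ne0$ | Hypothesis that fails |
|---|---|---|
| 1 | $\{0,-\sqrt{\lvert u\rvert}\}$ | (i) |
| 1 | $(-u^2,0]$ | (ii) |
| 1 | $\{0,-1\}$ | (iii) |
| 1 | $\{0,-1/\lvert u\rvert\}$ | (iv) |
| 2 | $\{(0,0),(\lvert u\rvert,u^2\sin(1/u))\}$ | uniform efficiency |

In the first four rows, the choice $t_k=d_k=1/k$ shows that $0\notin D_{low}V(0)$, whereas $0\in DV(0)$. In the last row, $DY(d)=D_{low}Y(d)=\{(0,0),(|d|,0)\}$. The second point of $Y(u)$ is efficient exactly when $\sin(1/u)<0$, and so $(1,0)\in DV(1)\setminus D_{low}V(1)$. In every case $V$ fails to be semi-differentiable at $(\bar u,\bar y)$.
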